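# The Interpolation Peak in Principal Component Regression: A Sharp Distribution-Free Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Regression (PCR) avoids the interpolation peak of double descent on real data, but existing explanations restrict the distribution of the features. We determine what holds for every distribution. With $n$ samples and $k$ components, the worst-case fraction of test points at which the prediction error blows up is asymptotically exactly $k/n$, whatever the number of features. Under a small-ball condition at level $q$, the mean squared risk stays bounded for $k/n<q$, and this threshold is sharp. We also obtain an oracle inequality with a data-driven $k$, the exact worst case under covariate shift, and universal consistency if and only if $k\to\infty$ and $k/n\to0$. The results follow from a lower bound on the sample covariance that needs no moments, eigengaps or bounds on the features. For a fixed feature set we find its exact constants, which extend the lower Marčenko–Pastur edge to all distributions.

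## 1. Introduction

Least squares is at its worst when the number of features $p$ is close to the number of samples $n$. This interpolation peak is the centre of the double descent curve (Belkin et al., 2019; Hastie et al., 2022). Gedon et al. (2024) studied how PCR removes it for Gaussian data with a spiked covariance. Green & Romanov (2024) computed the limiting risk of PCR for general covariances when the standardized features are independent.

The experiment with which Gedon et al. open their paper lies outside both theories. It uses wheat genotypes, which are binary, dependent and without clear low-dimensional structure. The peak disappears nonetheless, and they leave general data as an open problem. How much of this behaviour is due to the method, and how much to the data?

Our main contribution is an *exact distribution-free answer*. PCR confines large errors to a fraction $k/n$ of the test points, and some distributions attain this fraction. The result covers ordinary PCR with any fixed $k\le n$, any $p$, and any square-integrable outcome.

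The reason is a *covariance inequality valid for every distribution*. After discarding probability mass of about $k/n$, the population covariance is dominated by a constant times the sample covariance shifted by its $(k+1)$th eigenvalue. From it we derive a *sharp threshold for bounded risk*, a *rule for choosing $k$*, a *characterization of universal consistency*, and the *worst case under covariate shift*.

## 2. Background and problem

We write $A\preceq A'$ if $A'-A$ is positive semidefinite, and $\|b\|_A^2=b^\top Ab$. The letter $c$ denotes absolute constants that may change between occurrences. The constant $c_0=14400$ is fixed.

### 2.1. Data generating process

The training pairs $(x_i,y_i)$, $1\le i\le n$, and the test pair $(x_0,y_0)$ are independent copies of $(x,y)$. The features lie in $\mathbb R^p$, or in $\ell^2$ if $p=\infty$, which covers kernel and functional PCR. The only standing assumption is $\mathbb Ey^2<\infty$.

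Let $f^*(x)=\mathbb E[y\mid x]$, and let $C=\mathbb Exx^\top$ when $\mathbb E\|x\|^2<\infty$. The data matrix is $X$ and the outcome vector is $\boldsymbol y$. The sample covariance $\hat C=X^\top X/n$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots$, padded with zeros, and eigenvectors $\hat v_j$. Ties are broken by any measurable rule that depends only on $X$.

### 2.2. Random matrix theory background

**Marčenko–Pastur edge.** For standard Gaussian features and $p/n\to\gamma\le1$, the spectrum of $\hat C$ converges to a law $F_\gamma$ with support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. The extreme eigenvalues converge to the endpoints (Marčenko & Pastur, 1967; Bai & Yin, 1993). The interpolation peak occurs when the lower edge reaches zero.

**Discarded mass.** For general data, no multiple of $\hat C$ need dominate $C$. A direction whose variance comes from an event of probability $n^{-2}$ is usually not seen at all. We therefore measure how much of the distribution has to be given up.

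> **Definition 1.** For $A\succeq0$, the *discarded mass* $\Delta(A)$ is the minimum of $\mathbb E[1-w(x)]$ over measurable weights $w$ with values in $[0,1]$ such that
> $$\mathbb E[w(x)(b^\top x)^2]\le \|b\|_A^2\quad\text{for all } b.$$

When $A$ depends on the training sample, these expectations are over a fresh $x$. The definition implies, for all $b$ and $B>0$,

$$\mathbb E_x\min\{(b^\top x)^2,B^2\}\le\|b\|_A^2+B^2\Delta(A).\tag{1}$$

### 2.3. Problem formulation

**PCR model.** The estimator and its prediction are

$$\hat\beta_k=\sum_{j\le k:\ \hat\lambda_j>0}\frac{\hat v_j\hat v_j^\top X^\top\boldsymbol y}{n\hat\lambda_j},\qquad \hat y_0=x_0^\top\hat\beta_k .$$

The fitted values are $X\hat\beta_k=H_k\boldsymbol y$, where the $H_k$ are nested orthogonal projectors of rank at most $k$.

**Full regression model.** Taking $k=\min(n,p)$ gives minimum-norm least squares.

**Risk.** Let $R(b)=\mathbb E(y-b^\top x)^2$ and $R^*=\mathbb E(y-f^*(x))^2$. Without conditions on $x$, the expected risk can be infinite even for $k=p=1$. We therefore also study the tail of the error, and predictions clipped to $[-B,B]$, denoted $T_B(\hat y_0)$. The approximation error is

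$$\mathrm{Bias}_k^2=\inf_b\Big\{\mathrm{App}(b)+\mathbb E[\hat\lambda_{k+1}]\,\|b\|^2\Big\},\qquad \mathrm{App}(b)=\mathbb E(f^*(x)-b^\top x)^2,$$

with the convention $\infty\cdot0=0$.

## 3. Analysis of in-distribution risk

### 3.1. Risk of PCR

Define the shifted sample covariance

$$A_k=\hat C+\hat\lambda_{k+1}I .$$

On the span of the retained eigenvectors, $A_k\preceq2\hat C$. In particular,

$$\|\hat\beta_k\|_{A_k}^2\le2\|\boldsymbol y\|^2/n.\tag{2}$$

Our central result shows that $A_k$ also controls new data. All proofs are in Appendix A.

> **Theorem 1** (Covariance domination)**.** For every distribution of $x$, every $0\le k\le n$, $\delta\in(0,1]$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$,
> $$\Delta\Big(\frac{c_0}{\delta^2}A_k\Big)\le(1+\delta)\frac kn+\frac{c_0(1+\tau)}{\delta^2n}.$$

The bound has no logarithmic factor and does not involve $p$ or the sum of the discarded eigenvalues. It does not involve the outcomes either, so through (1) it applies to any linear predictor fitted on the top $k$ components, with any loss.

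The weights are constructed from a convex program. They have the property that the weight withheld from a new point is at most a leverage score that the point receives once it joins the sample. The sum of these scores is controlled by the dimension.

**Size of the peak.** The coefficient of $k/n$ in Theorem 1 is arbitrarily close to one. This gives matching upper and lower bounds.

> **Theorem 2** (Worst-case size of the peak)**.** Let $1\le k\le n$ and $M>0$. For every distribution with $\mathbb Ey^2\le1$,
> $$\mathbb P(|y_0-\hat y_0|>M)\le\frac kn+c\Big(\frac1{M^2}+\frac1n\Big)^{1/3}.$$
> For every $p\ge k$, the supremum of the left side over these distributions is at least $k/(n+1)$.

Thus, if $k/n\to\kappa$, every quantile of the absolute error below level $1-\kappa$ is bounded uniformly in $p$ and in the distribution. No quantile above that level is. The point $p=n$ plays no special role.

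**Mean squared risk.** To control the remaining test points, variance must not be carried only by rare events. We use the condition of Koltchinskii & Mendelson (2015).

> **Definition 2.** The features satisfy the *small-ball condition* with $q\in(0,1]$ and $s>0$ if $\mathbb E\|x\|^2<\infty$ and $\mathbb P(|b^\top x|\ge s\|b\|_C)\ge q$ for all $b$.

> **Theorem 3** (Sharp threshold for bounded risk)**.** Assume the small-ball condition and $\rho:=q-k/n>0$. Put $K=32c_0/(s^2\rho^3)$. The event $\mathcal E=\{C\preceq KA_k\}$ has probability at least $1-\exp(1-\rho^3n/(64c_0))$. On $\mathcal E$,
> $$R(\hat\beta_k)\le2\,\mathbb Ey^2+4K\|\boldsymbol y\|^2/n .$$
> If $\mathrm{Var}(y\mid x)\le\sigma^2$, then also
> $$\mathbb E\big[1_{\mathcal E}\,(R(\hat\beta_k)-R^*)\big]\le(2+4K)\Big(\mathrm{Bias}_k^2+\sigma^2\frac kn\Big).$$
> Conversely, let $q<\kappa\le1$ and $k=\lfloor\kappa n\rfloor$. There are $s>0$ and a sequence of distributions with $\mathbb Ey^2=1$, all satisfying the condition with $(q,s)$, for which $R(\hat\beta_k)\to\infty$ in probability.

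Gaussian features satisfy the condition for every $q<1$ with $s=1-q$, whatever their covariance. For them the theorem covers all $k/n$ bounded away from one.

**Oracle inequality.** Clipping removes the need for any condition on the features. It also lets us choose $k$ from the training error.

> **Theorem 4** (Oracle inequality and choice of $k$)**.** If $\mathbb E[y^2\mid x]\le B^2$, then for $1\le k\le n$,
> $$\mathbb E\big(T_B(x_0^\top\hat\beta_k)-f^*(x_0)\big)^2\le c\Big(\mathrm{Bias}_k^2+B^2\frac kn\Big).$$
> If $|y|\le B$ and $\hat k$ minimizes $\|\boldsymbol y-X\hat\beta_k\|^2+16B^2k$ over $1\le k\le n$, then
> $$\mathbb E\big(T_B(x_0^\top\hat\beta_{\hat k})-f^*(x_0)\big)^2\le c\min_{1\le k\le n}\Big(\mathrm{Bias}_k^2+B^2\frac kn\Big).$$

**Universal consistency.** Call a distribution on $\ell^2\times\mathbb R$ *admissible* if $\mathbb E\|x\|^2<\infty$, $\mathbb Ey^2<\infty$ and $\inf_b\mathrm{App}(b)=0$. With the feature map of a Gaussian kernel, every regression problem on a Euclidean space with $\mathbb Ey^2<\infty$ is admissible.

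> **Theorem 5** (Universal consistency)**.** Let $1\le k_n\le n$ be deterministic. Then $x_0^\top\hat\beta_{k_n}-f^*(x_0)\to0$ in probability for every admissible distribution if and only if $k_n\to\infty$ and $k_n/n\to0$.

These are the conditions of Stone (1977) for $k$ nearest neighbours. The sequence $k_n$ need not be adapted to the spectrum.

### 3.2. Risk of baseline methods

For full regression with $p<n$ there is no shift, and we can find the exact constants. For $\gamma\in(0,1)$ and $\theta>0$ let

$$\Phi(\gamma,\theta)=\begin{cases}\gamma/(1-\theta),&\theta\le1-\sqrt\gamma,\\[2pt] 1-(1-\sqrt\gamma)^2/\theta,&\theta>1-\sqrt\gamma.\end{cases}$$

> **Theorem 6** (Distribution-free Marčenko–Pastur edge)**.** For $p<n$, every distribution on $\mathbb R^p$ and every $\theta>0$,
> $$\mathbb E\,\Delta(\hat C/\theta)\le\Phi(p/n,\theta).$$
> As $n\to\infty$ with $p/n\to\gamma\in(0,1)$, the supremum of the left side over all distributions converges to $\Phi(\gamma,\theta)$.

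Take $\gamma=p/n$ and $\theta=1-\sqrt\gamma$. The theorem provides weights of expected mean at least $1-\sqrt\gamma$ with

$$\hat C\succeq(1-\sqrt\gamma)\,\mathbb E_x[w(x)xx^\top].$$

A constant weight would give $\hat C\succeq(1-\sqrt\gamma)^2C$, which is the Gaussian edge. So this edge holds for every distribution and sample size once one of its two factors may vary with $x$ and the sample.

Applying the theorem to the vector $(x,y)$ and using (1) gives, for $p+1<n$ and $\theta<1$,

$$\mathbb E\sup_b\Big[\mathbb E_{x,y}\min\{(y-b^\top x)^2,B^2\}-\frac{\|\boldsymbol y-Xb\|^2}{\theta n}\Big]\le\frac{B^2(p+1)}{(1-\theta)n}.\tag{3}$$

If the components are learned on independent unlabeled data, (3) holds on their span with $k$ in place of $p$.

## 4. Analysis of covariate-shifted risk

Gedon et al. (2024) change the variances of Gaussian latent factors between training and testing. We allow a general change of the latent law.

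> **Definition 3.** Let $P_T\ll P_S$ be two laws of a latent variable $z$. In a *latent shift model*, training pairs use $z\sim P_S$ and the test pair uses $z\sim P_T$. The conditional law of $(x,y)$ given $z$ is arbitrary, and is the same for both.

The relevant quantity is the power of the best test of $P_S$ against $P_T$ at level $t$:

$$\omega(t)=\sup\{\mathbb E_T\varphi(z):\ 0\le\varphi\le1,\ \mathbb E_S\varphi(z)\le t\}.$$

This function is continuous and nondecreasing, with $\omega(0)=0$.

> **Theorem 7** (Covariate-shifted size of the peak)**.** Let $1\le k\le n$ and $M>0$. In every latent shift model with $\mathbb E_Sy^2\le1$,
> $$\mathbb P(|y_0-\hat y_0|>M)\le\omega\Big(\frac kn+c\big(M^{-2}+n^{-1}\big)^{1/3}\Big).$$
> For fixed $P_S$, $P_T$ and $p\ge k$, the supremum of the left side over these models is at least $\mathbb E\,\omega(\zeta)$, where $\zeta\sim\mathrm{Beta}(k,n+1-k)$.

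If $n\to\infty$ with $k/n\to\kappa$, and then $M\to\infty$, both bounds tend to $\omega(\kappa)$. The shift replaces $\kappa$ by $\omega(\kappa)$, and the number of features still does not enter.

## 5. Examples

**Subsampled genotypes.** Suppose that the individuals are independent draws from a population, and fix the selected markers. Theorem 2 then applies at every $p$, whatever the dependence between markers and their relation to the trait. Replacing $\tau$ by $\tau+\log J$ makes Theorem 1 hold at all $J$ points of a risk curve simultaneously.

**Decaying spectra.** Let $\lambda_i$ be the eigenvalues of $C$ and let $j\le k$. Ky Fan's variational principle gives

$$(k+1-j)\,\mathbb E\hat\lambda_{k+1}\le\mathbb E\sum_{i>j}\hat\lambda_i\le\sum_{i>j}\lambda_i .$$

If $\lambda_i\le i^{-\alpha}$ with $\alpha>1$, and $f^*(x)=\beta^\top x$, then $\mathrm{Bias}_k^2=O(k^{-\alpha})$. Theorem 4 gives the rate $n^{-\alpha/(\alpha+1)}$. This is the minimax rate, which Hucker & Wahl (2023) obtain for unclipped PCR with sub-Gaussian features.

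## 6. Related work

**PCR analysis.** Xu & Hsu (2019) treat regression on population components. Gedon et al. (2024) and Green & Romanov (2024) treat sample components asymptotically. Finite-sample bounds are available for bounded kernels (Dicker et al., 2017), factor models (Bing et al., 2021), and designs satisfying tail or spectral conditions (Huang et al., 2022; Brownlees et al., 2024).

The closest bounds are those of Hucker & Wahl (2023) and Kim et al. (2026). The former assume sub-Gaussian features, and the latter independent sub-Gaussian coordinates. Both keep the number of leading directions below a small constant times $n$. Under their assumptions, Kim et al. describe the bias more finely than we do. Our results remove these assumptions and identify the exact range of $k/n$.

**Smallest sample eigenvalue.** Srivastava & Vershynin (2013) and Oliveira (2016) use moment conditions. Koltchinskii & Mendelson (2015) and Mourtada (2022) use small-ball conditions with $p/n$ sufficiently small. Yaskov (2016) and Chafaï & Tikhomirov (2018) reach $p/n$ near one under conditions on projections of $x$. To our knowledge, the threshold $p/n<q$ in Theorem 3 is new even for $k=p$, as is Theorem 6.

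**Distribution-free regression.** Györfi et al. (2002), Forster & Warmuth (2002) and Mourtada et al. (2021) bound the risk of clipped or corrected least squares on a fixed feature set. The last two obtain excess risk of order $p/n$ over the best linear predictor, which is stronger than Theorem 4 when $k=p$. They use exact leave-one-out formulas for least squares, which do not carry over when the subspace changes with the sample. Inequality (3) is a clipped, distribution-free counterpart of the Gaussian optimistic rates of Zhou et al. (2021).

**Proof ideas.** Adding one vector at a time against a barrier goes back to Batson et al. (2012) and Srivastava & Vershynin (2013). Our weights have the form used in M-estimation of scatter (Maronna, 1976). Pairing forward and backward martingales to turn a leave-one-out bound into a tail bound follows Aden-Ali et al. (2023). Symmetrization by a ghost sample is classical.

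## 7. Conclusion

**Guide to choosing $k$.** For bounded outcomes, the training error plus $16B^2k$, a penalty of Mallows type, attains the best bound over $k$ up to a constant. For consistency, any $k\to\infty$ with $k=o(n)$ suffices.

**Summary.** PCR confines the interpolation peak to a fraction $k/n$ of the test points on every distribution. A small-ball condition with $q>k/n$ removes it from the mean squared risk. Neither threshold can be improved.

**Limitations and future work.** We bound the risk curve, but do not claim that it is monotone. The samples must be independent. The constant $c_0$ is too large for numerical use at moderate $n$, and we do not claim that the exponents in Theorems 2 and 3 are optimal. Finding exact constants in Theorem 1, as Theorem 6 does for fixed features, remains open.

## A. Proofs

We first establish three lemmas on the discarded mass, and then prove the theorems in order.

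### A.1. Discarded mass

**Probabilistic tools.** Let $\xi_j\in[0,1]$ be a finite adapted sequence with conditional means $\pi_j$, and let $h,t>0$. Each of the inequalities

$$(1-e^{-h})\sum_j\pi_j\le h\sum_j\xi_j+t,\qquad h\sum_j\xi_j\le(e^h-1)\sum_j\pi_j+t\tag{A-1}$$

holds with probability at least $1-e^{-t}$. This follows from $\mathbb E[e^{\pm h\xi_j}\mid\text{past}]\le\exp((e^{\pm h}-1)\pi_j)$ and Markov's inequality.

The second inequality also holds for sampling without replacement, with $\pi_j$ the population mean. Indeed, the moment generating function of the sum is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4).

We also use Theorem 1 of Feige (2006). If $S$ is a sum of independent nonnegative variables, each with mean at most one, then $\mathbb P(S<\mathbb ES+1)\ge1/13$.

**Lemma 1** (Duality)**.** The minimum in Definition 1 is attained, and

$$\Delta(A)=\sup_Y\big\{\mathbb E\min(1,x^\top Yx)-\operatorname{Tr}(AY)\big\},\tag{A-2}$$

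where $Y$ ranges over positive semidefinite operators of finite rank.

*Proof.* The feasible weights form a nonempty, bounded, convex subset of $L^2$, which is closed by Fatou's lemma. It is therefore weakly compact, and the minimum is attained. For feasible $w$, the inequality $\min(1,a)\le1-w+wa$ gives "$\ge$".

For the converse, restrict to weights that vanish when $\|x\|>L$. They form a weakly compact convex set. On it, the function

$$(w,Y)\mapsto\mathbb E[1-w]+\mathbb E[w\,x^\top Yx]-\operatorname{Tr}(AY)$$

is affine in each argument, weakly continuous in $w$, and continuous in $Y$ for the trace norm. By Sion's minimax theorem, $\min_w$ and $\sup_Y$ commute. The supremum over $Y$ is $\mathbb E[1-w]$ if $w$ is feasible, and is infinite otherwise. The minimum over $w$ is at most $\mathbb P(\|x\|>L)$ plus the expression in braces in (A-2). Let $L\to\infty$. □

The supremum may be restricted to a countable dense set, so $\Delta$ is measurable. Also, $\Delta$ is nonincreasing in $A$, and $\Delta(A+\epsilon I)\uparrow\Delta(A)$ as $\epsilon\downarrow0$.

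**Lemma 2** (Barrier weights)**.** Fix a distribution of $x$ on $\mathbb R^r$ and $a>0$. To every $A\succ0$ one can assign $Y_A\succ0$ such that the weights $w_A(x)=(1+x^\top Y_Ax)^{-1}$ satisfy:

1. $a\,\mathbb E[w_A(x)xx^\top]\preceq A$;
2. $\operatorname{Tr}(AY_A)=r+a\,\mathbb E[1-w_A(x)]$;
3. $1-w_A(v)\le v^\top Y_{A+vv^\top}v$ for every $v\in\mathbb R^r$.

*Proof.* For $Y\succ0$ consider

$$\operatorname{Tr}(AY)-\log\det Y-a\,\mathbb E\log\frac{1+x^\top Yx}{1+\|x\|^2}.$$

The ratio lies between $\min(1,\lambda_{\min}(Y))$ and $\max(1,\|Y\|)$. So the function is finite, and it tends to $+\infty$ when an eigenvalue of $Y$ tends to $0$ or $\infty$. It is strictly convex. Let $Y_A$ be its unique minimizer, which is continuous in $A$.

The matrix $xx^\top/(1+x^\top Yx)$ has norm at most $1/\lambda_{\min}(Y)$, so we may differentiate under the expectation. This gives

$$A=Y_A^{-1}+\Psi(Y_A),\qquad\Psi(Y)=a\,\mathbb E\frac{xx^\top}{1+x^\top Yx}.\tag{A-3}$$

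Part 1 follows. Multiplying by $Y_A$ and taking the trace gives part 2.

For part 3 let $v\ne0$, $Y=Y_A$, $Y'=Y_{A+vv^\top}$, $\ell=v^\top Yv$ and $\ell'=v^\top Y'v$. Subtracting the two instances of (A-3) yields

$$vv^\top=Y'^{-1}-Y^{-1}+\Psi(Y')-\Psi(Y).$$

Take the trace inner product with $Y-Y'$. Since $\Psi$ is the gradient of a concave function, $\operatorname{Tr}[(\Psi(Y')-\Psi(Y))(Y-Y')]\ge0$. Hence

$$\ell-\ell'\ge\operatorname{Tr}(Y'^{-1}Y)+\operatorname{Tr}(Y^{-1}Y')-2r=\sum_{j=1}^r\psi(\alpha_j),$$

where $\psi(\alpha)=\alpha+1/\alpha-2$ and the $\alpha_j$ are the eigenvalues of $Y'^{-1/2}YY'^{-1/2}$.

The Rayleigh quotient $\ell/\ell'$ is a convex combination of the $\alpha_j$, and $\psi$ is convex and nonnegative. Therefore

$$\ell-\ell'\ge\psi(\ell/\ell')=\frac{(\ell-\ell')^2}{\ell\ell'}.$$

It follows that $\ell-\ell'\le\ell\ell'$, that is, $\ell'\ge\ell/(1+\ell)=1-w_A(v)$. □

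**Lemma 3** (Random split)**.** Let $0<\eta\le1/20$, $m=\lfloor\eta n\rfloor\ge1$, $N=n+m$ and $t>0$. Let $u_1,\dots,u_N$ be $N$ fixed vectors of $\mathbb R^r$ in uniformly random order. With probability at least $1-3e^{-t}$, there are weights $w_{n+1},\dots,w_N\in[0,1]$ with

$$\eta\sum_{i>n}w_iu_iu_i^\top\preceq\sum_{i\le n}u_iu_i^\top,\qquad\frac1m\sum_{i>n}(1-w_i)\le\frac{r+1}{(1-\eta)^5n}+\frac{4t}{\eta m}.\tag{A-4}$$

*Proof.* Apply Lemma 2 to the uniform distribution on the $N$ vectors, with $a=\eta N$. Fix $\epsilon>0$. Let $Y_j$ and $w^{(j)}$ be the matrix and weights assigned to $\epsilon I+\sum_{i\le j}u_iu_i^\top$. For $n-m\le j\le n$ put

$$\zeta_j=\frac1{N-j}\sum_{i>j}\big(1-w^{(j)}(u_i)\big),\qquad L_j=\sum_{i\le j}u_i^\top Y_ju_i .$$

These quantities depend only on the set of vectors in the first $j$ positions.

Part 2 of Lemma 2 and the inequality $1-w^{(j)}(u)\le u^\top Y_ju$ give $L_j\le r+\eta L_j+\eta(N-j)\zeta_j$. Since $N-j\le2m$ and $j\ge(1-\eta)n$,

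$$\frac{L_j}{j}\le\frac{r+2\eta m\zeta_j}{(1-\eta)^2n}.\tag{A-5}$$

For $n-m<j\le n$ let $\xi_j=1-w^{(j-1)}(u_j)$. We reveal the ordering in two ways.

- *Forward.* The variable $\xi_j$ is determined by positions $1,\dots,j$. Given positions $1,\dots,j-1$, its mean is $\zeta_{j-1}$.
- *Backward.* It is also determined by positions $j,\dots,N$. Given positions $j+1,\dots,N$, the matrix $Y_j$ is fixed and $u_j$ is uniform on the remaining $j$ vectors. By part 3 of Lemma 2, the conditional mean of $\xi_j$ is at most $L_j/j$.

Take $h=-\log(1-\eta)$. Apply the first inequality of (A-1) forward and the second backward. With $\bar\zeta=m^{-1}\sum_{j=n-m}^{n-1}\zeta_j$, we obtain with probability at least $1-2e^{-t}$

$$\eta m\bar\zeta\le\frac\eta{1-\eta}\sum_{j=n-m+1}^n\frac{L_j}j+2t .$$

Insert (A-5), and use $\sum_{j=n-m+1}^n\zeta_j\le m\bar\zeta+1$ and $m\le\eta n$:

$$\bar\zeta\le\frac{r+1}{(1-\eta)^3n}+\frac{2\eta^2}{(1-\eta)^3}\bar\zeta+\frac{2t}{\eta m}.$$

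The coefficient of $\bar\zeta$ on the right is at most $\eta$. Hence

$$\bar\zeta\le\zeta_*:=\frac{r+1}{(1-\eta)^4n}+\frac{2t}{(1-\eta)\eta m}.$$

So with probability at least $1-2e^{-t}$ there is a first index $J\in\{n-m,\dots,n-1\}$ with $\zeta_J\le\zeta_*$. It is a forward stopping time. Given the ordering up to $J$, the last $m$ vectors are a sample without replacement from the remaining ones. By (A-1) and $h\ge\eta$, with conditional probability at least $1-e^{-t}$,

$$\frac1m\sum_{i>n}\big(1-w^{(J)}(u_i)\big)\le\frac{\zeta_*}{1-\eta}+\frac t{\eta m}.$$

Thus $w_i=w^{(J)}(u_i)$ satisfies the second inequality in (A-4). By part 1 of Lemma 2 and $J\le n$, it satisfies the first with $\epsilon I$ added on the right.

The events that such weights exist decrease as $\epsilon\downarrow0$. By compactness of $[0,1]^m$, their intersection is the event in the lemma. □

### A.2. Risk of PCR

**Covariance domination (Theorem 1).**

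*Proof.* Set

$$\eta=\delta/20,\qquad t=\tau+4,\qquad m=\lfloor\eta n\rfloor,\qquad N=n+m,\qquad r=\Big\lceil\frac{k+1+2t}{1-4\eta}\Big\rceil .$$

Let $A=16\eta^{-2}A_k$. By the choice of $c_0$, it suffices to show that with probability at least $1-e^{-\tau}$,

$$\Delta(A)\le D:=(1+\delta)\frac kn+\frac{9t}{\eta^2n}.$$

We may assume $D<1$, which implies $m\ge\eta n/2\ge1$. Since $(1-\eta)^5(1-4\eta)\ge1-9\eta\ge1/(1+\delta)$,

$$\frac{r+1}{(1-\eta)^5}\le(1+\delta)(k+3+2t)\le(1+\delta)k+6+4t .$$

Let $D'$ be the right side of the second inequality in (A-4). Using $6+4t+2/\eta\le t/\eta^2$, we get $D'+1/m\le D$. In particular $r<n$.

Draw $N$ independent feature vectors and put them in an independent, uniformly random order. The first $n$ are the training sample, and the last $m$ are a ghost sample. In Steps 1 and 2 we condition on the vectors, so that only their order is random.

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of their Gram matrix $G$. Let $U\in\mathbb R^{N\times r}$ contain $r$ leading orthonormal eigenvectors, chosen before reordering. Denote its rows after reordering by $u_i$, and its training block by $U_S$.

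*Step 1: comparing eigenvalues.* The numbers $\|u_i\|^2$ lie in $[0,1]$ and sum to $r$. By (A-1) with $h=1$, with probability at least $1-e^{-t}$,

$$\sum_{i>n}\|u_i\|^2\le2\eta r+t .$$

Then $I-U_S^\top U_S=\sum_{i>n}u_iu_i^\top$ has at most $4\eta r+2t$ eigenvalues above $1/2$. So $U_S^\top U_S$ has at least $(1-4\eta)r-2t\ge k+1$ eigenvalues that are at least $1/2$.

Since $G\succeq\mu_rUU^\top$, we have $XX^\top\succeq\mu_rU_SU_S^\top$. Hence

$$\mu_r\le2n\hat\lambda_{k+1}.\tag{A-6}$$

*Step 2: weights on the ghost sample.* Apply Lemma 3 to the rows $u_i$. For any $b$, split $f=(b^\top x_i)_{i\le N}$ into $f'=UU^\top f$ and $f''=f-f'$. Then $f_i'=u_i^\top(U^\top f)$ and $\|f''\|^2\le\mu_r\|b\|^2$. By (A-4) and (A-6),

$$\begin{aligned}\sum_{i>n}w_if_i^2&\le\frac2\eta\sum_{i\le n}f_i'^2+2\sum_{i>n}f_i''^2\\&\le\frac4\eta\Big(\sum_{i\le n}f_i^2+\|f''\|^2\Big)\le\frac{8n}\eta\|b\|_{A_k}^2\le m\|b\|_A^2 .\end{aligned}$$

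Let $\Delta_m$ denote the discarded mass for the empirical distribution of the ghost sample. Averaging the weights over repeated points if necessary, we have shown that

$$\mathbb P(\Delta_m(A)>D')\le4e^{-t}.$$

*Step 3: passing to the population.* Condition instead on a training sample with $\Delta(A)>D'+1/m$. By Lemma 1 there is a $Y$, depending only on this sample, such that $\varphi(x)=\min(1,x^\top Yx)$ satisfies

$$\mathbb E_x\varphi(x)-\operatorname{Tr}(AY)>D'+1/m .$$

Apply Feige's inequality to the variables $1-\varphi(x_i)$, $i>n$. With conditional probability at least $1/13$, the ghost average of $\varphi$ exceeds $\mathbb E_x\varphi-1/m$. Lemma 1 then gives $\Delta_m(A)>D'$. Therefore

$$\mathbb P(\Delta(A)>D)\le52e^{-t}\le e^{-\tau}.\qquad\square$$

**Two consequences.** Integrating the tail in Theorem 1 gives

$$\mathbb E\,\Delta(c_0\delta^{-2}A_k)\le(1+\delta)\frac kn+\frac{2c_0}{\delta^2n}.\tag{A-7}$$

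Next write $\boldsymbol y=\boldsymbol f+\boldsymbol\nu$ with $\boldsymbol f=(f^*(x_i))_{i\le n}$, and let $P_k$ project onto the retained eigenvectors. For fixed $b$,

$$\hat\beta_k-b=-(I-P_k)b+b',$$

where $b'$ lies in the range of $P_k$ and $Xb'=H_k(\boldsymbol f-Xb+\boldsymbol\nu)$. The two terms are orthogonal with respect to $A_k$. Moreover $A_k\preceq2\hat\lambda_{k+1}I$ on the range of $I-P_k$, and $A_k\preceq2\hat C$ on the range of $P_k$. Since $\mathbb E[\boldsymbol\nu\mid X]=0$,

$$\mathbb E\|\hat\beta_k-b\|_{A_k}^2\le2\Big(\mathrm{App}(b)+\mathbb E[\hat\lambda_{k+1}]\|b\|^2+\frac1n\mathbb E\|H_k\boldsymbol\nu\|^2\Big).\tag{A-8}$$

Here $\mathbb E\|H_k\boldsymbol\nu\|^2=\mathbb E\sum_i(H_k)_{ii}\mathrm{Var}(y_i\mid x_i)$. This is at most $\sigma^2k$ if $\mathrm{Var}(y\mid x)\le\sigma^2$.

**Size of the peak (Theorem 2).**

*Proof. Upper bound.* Use (1) with $B=M/2$, followed by (2) and (A-7):

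$$\mathbb P(|y_0-\hat y_0|>M)\le\frac4{M^2}+\mathbb P(|\hat y_0|>M/2)\le\frac kn+\delta+\frac{4+8c_0}{\delta^2M^2}+\frac{2c_0}{\delta^2n}.$$

Take $\delta=(M^{-2}+n^{-1})^{1/3}$. If this exceeds one, the claim is trivial.

*Lower bound.* Let $Z\sim\mathrm{Unif}[0,1]$, $g\sim\mathcal N(0,I_k)$ and $y\sim\mathcal N(0,1)$ be independent. Set $x=e^{LZ}g$, padded with zeros if $p>k$. PCR is then least squares on $k$ coordinates. Given all features, $\hat y_0$ is centred Gaussian with variance

$$V=x_0^\top(X^\top X)^{-1}x_0=\max_{v\ne0}\frac{(v^\top x_0)^2}{\|Xv\|^2}.$$

Suppose that fewer than $k$ of $Z_1,\dots,Z_n$ exceed $Z_0$. This has probability $k/(n+1)$. Choose, independently of $g_0$, a unit vector $v\in\mathbb R^k$ orthogonal to the corresponding $g_i$. Almost surely on this event,

$$V\ge\frac{(v^\top g_0)^2}{\sum_{i:Z_i<Z_0}e^{-2L(Z_0-Z_i)}\|g_i\|^2}\to\infty\qquad(L\to\infty).$$

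Fatou's lemma gives $\liminf_{L\to\infty}\mathbb P(|y_0-\hat y_0|>M)\ge k/(n+1)$. □

**Mean squared risk (Theorem 3).**

*Proof.* Apply Theorem 1 with $\delta=\rho/4$ and $\tau=\rho^3n/(64c_0)-1$. If $\tau<0$, the probability bound is trivial. Otherwise, with probability at least $1-e^{-\tau}$ there are feasible weights with $\mathbb E_x[1-w]\le q-\rho/2$.

For every $b$, these weights put mass at least $\rho/2$ on $\{|b^\top x|\ge s\|b\|_C\}$. Hence

$$\frac{\rho s^2}2\|b\|_C^2\le\mathbb E_x[w(x)(b^\top x)^2]\le\frac{16c_0}{\rho^2}\|b\|_{A_k}^2 ,$$

so $\mathcal E$ holds. The first risk bound follows from $R(\hat\beta_k)\le2\mathbb Ey^2+2\|\hat\beta_k\|_C^2$ and (2). The second follows from $R(\hat\beta_k)-R^*\le2\,\mathrm{App}(b)+2\|\hat\beta_k-b\|_C^2$ and (A-8).

For the converse take $p=k$ and $x=\xi g$, where $\xi\sim\mathrm{Bernoulli}(\kappa)$, $g\sim\mathcal N(0,I_p)$ and $y\sim\mathcal N(0,1)$ are independent. As $\kappa>q$, the small-ball condition holds with an $s$ that does not depend on $p$.

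Let $s_j$ be the nonzero singular values of $X$. Then

$$R(\hat\beta_k)=1+\kappa\sum_j\chi_j^2/s_j^2,$$

where, given $X$, the $\chi_j$ are independent standard normals. The number of nonzero rows of $X$, divided by $p$, tends to one in probability. By the Marčenko–Pastur law, for every $\epsilon>0$,

$$\sum_j\frac{\chi_j^2}{s_j^2+\epsilon p}\to\int\frac{dF_1(\lambda)}{\lambda+\epsilon}\quad\text{in probability}.$$

The density of $F_1$ is of order $\lambda^{-1/2}$ near zero, so the integral diverges as $\epsilon\downarrow0$. □

**Oracle inequality (Theorem 4).**

*Proof.* We have $|f^*|\le B$. For any $\beta$ and $b$,

$$(T_B(\beta^\top x)-f^*(x))^2\le2(b^\top x-f^*(x))^2+2\min\{((\beta-b)^\top x)^2,4B^2\}.$$

So (1) gives, for every index $j$,

$$\mathbb E_x(T_B(\beta^\top x)-f^*(x))^2\le2\,\mathrm{App}(b)+2c_0\|\beta-b\|_{A_j}^2+8B^2\Delta(c_0A_j).\tag{A-9}$$

Taking $\beta=\hat\beta_k$ and $j=k$, and using (A-7) with $\delta=1$ and (A-8), proves the first claim.

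For the second claim, fix $k$ and $b$. Use (A-9) with $\beta=\hat\beta_{\hat k}$ and $j=\max(k,\hat k)$. Put $\Gamma=\|(H_{\hat k}-H_k)\boldsymbol y\|^2$. Since $A_j\preceq A_k$ and $\hat\beta_{\hat k}-\hat\beta_k$ lies in the range of $P_j$,

$$\|\hat\beta_{\hat k}-b\|_{A_j}^2\le2\|\hat\beta_k-b\|_{A_k}^2+4\Gamma/n .$$

Integrating Theorem 1 with $\delta=1$ over $\tau\ge i$ gives

$$\mathbb E\big(n\Delta(c_0A_i)-2i-c_0(1+i)\big)_+\le c_0e^{-i}.$$

Summing over $i$ yields $\mathbb E\,\Delta(c_0A_j)\le c\,\mathbb E[j]/n$ for the random index $j\ge1$. It remains to bound $\mathbb E\Gamma$ and $\mathbb Ej$.

Given $X$, the $\nu_i$ are independent and centred, and lie in intervals of length $2B$. With an independent $g\sim\mathcal N(0,I_n)$, Hoeffding's lemma gives

$$\mathbb Ee^{\|H_i\boldsymbol\nu\|^2/(4B^2)}=\mathbb Ee^{g^\top H_i\boldsymbol\nu/(\sqrt2B)}\le\mathbb Ee^{\|H_ig\|^2/4}\le2^{i/2}.$$

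Hence $\Xi=\max_{1\le i\le n}(\|H_i\boldsymbol\nu\|^2-4B^2i)_+$ satisfies $\mathbb E\Xi\le4B^2\sum_{i\ge1}(\sqrt2/e)^i\le5B^2$.

Put $W=2\|(I-H_k)\boldsymbol f\|^2+2\Xi$. Since $\|(I-H_k)Xb\|^2\le n\hat\lambda_{k+1}\|b\|^2$,

$$\mathbb EW\le4n\big(\mathrm{App}(b)+\mathbb E[\hat\lambda_{k+1}]\|b\|^2\big)+10B^2 .$$

If $\hat k\le k$, the definition of $\hat k$ gives $\Gamma\le16B^2k$. If $\hat k>k$, it gives

$$16B^2(\hat k-k)\le\Gamma\le2\|(I-H_k)\boldsymbol f\|^2+2\|H_{\hat k}\boldsymbol\nu\|^2\le W+8B^2\hat k .$$

In both cases $B^2j\le2B^2k+W/8$ and $\Gamma\le16B^2k+2W$. Insert these bounds and (A-8) into (A-9), take expectations, and minimize over $b$ and $k$. □

**Universal consistency (Theorem 5).**

*Proof. Sufficiency.* Write $k=k_n$. As in (A-9), for every $b$,

$$\mathbb E\min\{(\hat y_0-f^*(x_0))^2,1\}\le2\,\mathrm{App}(b)+2c_0\mathbb E\|\hat\beta_k-b\|_{A_k}^2+2\,\mathbb E\Delta(c_0A_k).$$

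The last term tends to zero by (A-7). In (A-8) we have $\mathbb E\hat\lambda_{k+1}\le\operatorname{Tr}C/(k+1)\to0$. With $\sigma^2(x)=\mathrm{Var}(y\mid x)$ and any $L>0$,

$$\frac1n\mathbb E\|H_k\boldsymbol\nu\|^2\le\frac{Lk}n+\mathbb E\big[\sigma^2(x)1\{\sigma^2(x)>L\}\big],$$

so this term tends to zero as well. The limit superior is therefore at most $(2+4c_0)\mathrm{App}(b)$, which can be made arbitrarily small.

*Necessity.* Let $x\sim\mathcal N(0,C)$ with $C=\operatorname{diag}(2^{-j})_{j\ge1}$.

Suppose that $k_n\le d$ along a subsequence, and take $y=e_{d+1}^\top x$. The law of large numbers gives $\hat C\to C$ in Hilbert–Schmidt norm. The eigenvalues of $C$ are simple, so $\hat\beta_{k_n}=P_{k_n}e_{d+1}\to0$ along the subsequence. PCR is inconsistent.

Suppose instead that $k_n\ge l:=\lfloor\kappa n\rfloor$ along a subsequence, with $0<\kappa\le1/4$. Take $y\sim\mathcal N(0,1)$ independent of $x$. The following three statements hold with probability tending to one, the first two by the limits in Section 2.2 and the third by Markov's inequality:

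- the first $n$ standardized columns of $X$ have operator norm at most $3\sqrt n$;
- the first $l$ standardized columns have smallest singular value at least $\sqrt n/4$;
- the columns of $X$ beyond the $n$th have squared Frobenius norm at most $n^22^{-n}$.

On this event $\hat C\preceq18C+2n2^{-n}I$ and $\hat\lambda_l\ge2^{-l}/16$. For large $n$ it follows that $\hat v_j^\top C\hat v_j\ge\hat\lambda_j/36$ for all $j\le l$.

Given all features, $\hat y_0$ is centred Gaussian with variance at least

$$V=\sum_{j\le l}\frac{(\hat v_j^\top x_0)^2}{n\hat\lambda_j}.$$

Given $X$ in the event above, $V$ is a nonnegative Gaussian quadratic form with mean at least $l/(36n)$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $V\ge l/(72n)$ with conditional probability at least $1/12$. So $\hat y_0$ does not converge to $f^*=0$ in probability. □

### A.3. Risk of baseline methods

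**Distribution-free Marčenko–Pastur edge (Theorem 6).**

*Proof. Upper bound.* First let $\theta<1$. Extend the sample to an infinite independent sequence. Apply Lemma 2 to the law of $x$, with $r=p$ and $a=\theta n$. Let $Y_j$ and $w^{(j)}$ be assigned to $\epsilon I+\sum_{i\le j}x_ix_i^\top$, and put $z_j=\mathbb E[1-w^{(j)}(x_{j+1})]$. Part 3, exchangeability and part 2 give, in turn,

$$z_j\le\mathbb E\big[x_{j+1}^\top Y_{j+1}x_{j+1}\big]=\frac1{j+1}\mathbb E\sum_{i\le j+1}x_i^\top Y_{j+1}x_i\le\frac{p+\theta nz_{j+1}}{j+1}.$$

So $z=\sup_{j\ge n}z_j\le1$ satisfies $(n+1)z\le p+\theta nz$. By part 1, $\mathbb E\Delta(\hat C/\theta+\epsilon I/a)\le z_n\le z$. Letting $\epsilon\downarrow0$ gives

$$\mathbb E\,\Delta(\hat C/\theta)\le\frac p{(1-\theta)n+1}.$$

This proves the first case of the theorem and, with (1), inequality (3).

For $\theta>\theta_0:=1-\sqrt{p/n}$, multiply the optimal weights for $\theta_0$ by $\theta_0/\theta$. The new weights are feasible for $\hat C/\theta$ and have expected mean at least $\theta_0^2/\theta$. This proves the second case.

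*Lower bound.* Let $x=\xi g$ with independent $\xi\sim\mathrm{Bernoulli}(q)$ and $g\sim\mathcal N(0,I_p)$, where $\gamma<q\le1$. The limiting spectrum of $\hat C$ has lower edge $(\sqrt q-\sqrt\gamma)^2$.

Fix $\lambda$ above this edge. The number $l$ of eigenvalues of $\hat C$ below $\lambda$ tends to infinity in probability. In (A-2), take $Y$ to be the projector onto their eigenvectors, divided by $l$. This gives

$$\Delta(\hat C/\theta)\ge q\,\mathbb E\min(1,\chi_l^2/l)-\lambda/\theta,$$

where the expectation is over a chi-squared variable with $l$ degrees of freedom. Since $\Delta\ge0$, letting $\lambda$ decrease to the edge yields

$$\liminf_n\mathbb E\,\Delta(\hat C/\theta)\ge q-(\sqrt q-\sqrt\gamma)^2/\theta .$$

Choose $q=\gamma/(1-\theta)^2$ if $\theta\le1-\sqrt\gamma$, and $q=1$ otherwise. The right side then equals $\Phi(\gamma,\theta)$. □

### A.4. Analysis under covariate shift

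**Covariate-shifted size of the peak (Theorem 7).**

*Proof.* Let $\varphi(z)=\mathbb P(|y_0-\hat y_0|>M\mid z_0=z)$, with the training sample drawn under $P_S$. Theorem 2 bounds $\mathbb E_S\varphi$, and $\mathbb E_T\varphi\le\omega(\mathbb E_S\varphi)$. This is the upper bound.

For the lower bound, let $Z$ be the randomized probability integral transform of $(dP_T/dP_S)(z)$ under $P_S$. It is uniform under $P_S$. By the Neyman–Pearson lemma, $P_T(Z>1-t)=\omega(t)$.

Define $x=e^{LZ}g$ and $y$ as in the proof of Theorem 2. That argument shows that the limit inferior of the error probability, as $L\to\infty$, is at least $\mathbb P(Z_0>Z_{(k)})$. Here $Z_{(k)}$ is the $k$th largest of $Z_1,\dots,Z_n$. Since $1-Z_{(k)}\sim\mathrm{Beta}(k,n+1-k)$ is independent of $Z_0$, this probability equals $\mathbb E\,\omega(\zeta)$. □
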